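# Polynomial Tensor Ranks for Diagonally Dominant Parametrized Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A(\alpha)$ be symmetric and diagonally dominant with nonpositive off-diagonal entries. Suppose that it depends affinely on $p$ independent bounded parameters, each entering a bounded number of entries, and is uniformly well conditioned relative to a positive definite $A(0)$. We prove that the solution of $A(\alpha)x(\alpha)=b$ can be approximated to relative mean-square accuracy $\varepsilon$, in the energy norm, by a tensor of rank $p^{1+\eta}\varepsilon^{-s}$, for any $\eta>0$. For a linear functional of the solution, rank $\varepsilon^{-s}$ suffices. The exponent $s$ is independent of $p$, of the size and graph of the matrix, and of the sizes of its entries. The parameters may all be equally important. A truncated Richardson method computes the approximate solution at polynomial cost. For general positive definite matrices, no polynomial rank bound holds.

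## 1 Introduction

Consider the family of linear systems

$$A(\alpha)x(\alpha)=b,\qquad A(\alpha)=A_0+\sum_{\mu=1}^p\alpha_\mu A_\mu\in\mathbb R^{n\times n},\qquad \alpha\in[-1,1]^p. \tag{1}$$

Kressner and Tobler [12] collect the solutions on a parameter grid into a tensor and compute it by iterations with low-rank truncation. Their Theorem 3.6 gives errors decaying faster than any power of the rank, but with a constant that is exponential in $p$. It therefore leaves open which systems have ranks polynomial in both $p$ and $1/\varepsilon$.

We give a sufficient condition that involves only the matrices. Call a symmetric matrix a *network matrix* if its off-diagonal entries are nonpositive and its row sums are nonnegative. Assume:

- **(A1)** $A(\alpha)$ is a network matrix for every $\alpha\in[-1,1]^p$.
- **(A2)** $A_0$ is positive definite and $A(\alpha)\succeq\kappa^{-1}A_0$ for every $\alpha\in[-1,1]^p$.
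- **(A3)** Each of $A_1,\dots,A_p$ has at most $m$ nonzero entries.

For any product probability measure on the parameters, Theorem 4.1 gives relative mean-square accuracy $\varepsilon$ in the $A_0$-norm with tensor (CP) rank at most

$$(mp)^{1+\eta}\,\varepsilon^{-s\ln\ln(m+15)},\qquad s=s(\kappa,\eta). \tag{2}$$

For a linear functional of $x$, the factor $(mp)^{1+\eta}$ disappears. For bounded $m$, the bound is polynomial and its dependence on $p$ is almost optimal. It also bounds the hierarchical ranks for every dimension tree.

No geometry is assumed. The graph of $A_0$ may be an expander, so that every balanced splitting of the unknowns cuts a fixed fraction of the couplings. The condition number of $A_0$ is arbitrary.

**Existing approaches.** Truncating the Neumann series gives rank $\binom{p+K}{K}$ with $K=O(\ln(1/\varepsilon))$, hence $p^{O(\ln(1/\varepsilon))}$; see [2, Section 3]. Rates independent of $p$ are known when the influence of the parameters decays [4, 6]. Better ranks have been proved for special geometries [2], and tensor train bounds for nearest neighbor systems are given in [8]. For many parameters of comparable influence, polynomial expansions have been regarded as inefficient and hierarchical formats are used instead [3, 5]. The approximations behind (2) are nevertheless sparse polynomials.

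Our starting point is the localization of electrical flows. Schild, Rao and Srivastava [14] showed that the entrywise absolute value of the transfer current matrix of any graph has norm $O(\ln^2n)$. Gurel-Gurevich, Nachmias and Sachdeva [9] obtained $O(\ln n)$ by a heat kernel and entropy argument. Inserted into the Neumann series, these estimates lose a logarithm at each order, which is too much for a polynomial bound. The main work here is to remove this loss. It uses the idea of describing a container by a small fingerprint, due to Kleitman and Winston [11], and Maurey's sampling argument [13].

**Outline.** Section 2 bounds the interaction between two parameters, and Section 3 passes to interactions of every order. Section 4 contains the rank bound, the algorithm and a counterexample without (A1). Section 5 applies the result to elliptic PDEs and random networks.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $|M|$ is the entrywise absolute value. We write $\delta_i$ for a coordinate vector, $\mathbf 1_X$ for an indicator vector and $\chi_X$ for a coordinate projection. The letters $C,c$ denote positive absolute constants. For $1<q<2$, the symbol $C_q$ denotes a quantity bounded by $C(q-1)^{-C}$.

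## 2 Pairs of parameters

Every symmetric matrix can be written uniquely as

$$\sum_{i<j}c_{ij}(\delta_i-\delta_j)(\delta_i-\delta_j)^T+\sum_ic_i\delta_i\delta_i^T.$$

It is a network matrix exactly when all coefficients are nonnegative. We call multiples of $\delta_i-\delta_j$ or $\delta_i$ *edge vectors*. In the second case the edge joins $i$ to a ground vertex, at which all vectors are taken to vanish.

Accordingly, write $A_\mu=\sum_{e\in E_\mu}\pm b_eb_e^T$ with at most $2m$ edge vectors. Let $E$ be the disjoint union of the $E_\mu$, and let $B$ have rows $b_e^T$. By (A1), each coefficient of $A_0$ is at least the sum of the absolute values of the corresponding coefficients of $A_1,\dots,A_p$. Hence

$$B^TB\preceq A_0\preceq\kappa A(\alpha). \tag{3}$$

With $L=\kappa A(\alpha)$, the parameters interact through $\Pi=BL^{-1}B^T$. This matrix is symmetric and $\|\Pi\|\le1$.

For an integer $J\ge1$, call $(e,f)$ a *$J$-link*, or a link of *scale* $J$, if $2^{-J}<|\Pi_{ef}|\le2^{1-J}$. Each row contains at most $4^J$ such links. Let $\Pi_J$ retain the entries on $J$-links, and put $\Pi_{\ge j}=\sum_{J\ge j}\Pi_J$.

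**Lemma 2.1.** *Let $L$ be a positive definite network matrix, and let the rows of $B$ be edge vectors with $B^TB\preceq L$. Then $\Pi=BL^{-1}B^T$ satisfies*

$$\|\,|\Pi_J|\,\|\le CJ\qquad(J\ge1). \tag{4}$$

*Proof.* We localize the entropy argument of [9] by truncating the heat kernel. Put $D=4^J$. First let $w$ be supported on $F\subset E$, with $1\le w_e\le D^2$ there. We show that $w^T|\Pi_J|w\le C\ln D\,\|w\|^2$.

Delete the rows of $B$ outside $F$, and replace $L$ by its Schur complement onto the vertices touched by $F$. This preserves the hypotheses and the entries of $\Pi$ on $F\times F$. Let $d_v\ge1$ be the sum of $w_e^2$ over the edges of $F$ at the vertex $v$. Then $\sum_vd_v\le2\|w\|^2$. With $M=\operatorname{diag}(d_v)$, set

$$h=h_t^v=e^{-tM^{-1}L}M^{-1}\delta_v.$$

Since $L$ is a network matrix, $0\le h\le1$ and $\sum_ud_uh(u)\le1$. Moreover,

$$L^{-1}=2\int_0^\infty\sum_vd_v\,h_t^v(h_t^v)^T\,dt.$$

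Thus $\Pi_{ef}=\langle\Psi_e,\Psi_f\rangle$ for the functions $\Psi_e(t,v)=b_e^Th_t^v$ in $L^2(2d_v\,dt)$, and $\|\Psi_e\|\le1$.

Let $\phi$ be continuous and nondecreasing with $\phi(0)=0$. Differentiating $\sum_ud_u\int_0^{h(u)}\phi$ in $t$ gives

$$\int_0^\infty h^TL\phi(h)\,dt\le\phi(1). \tag{5}$$

With $\vartheta=D^{-6}$, split $h$ into $h^{\rm lo}=\min(h,\vartheta)$ and $h^{\rm hi}=(h-\vartheta)_+$, and split $\Psi_e$ accordingly. We have $\|Bh^{\rm lo}\|^2\le (h^{\rm lo})^TLh^{\rm lo}\le h^TLh^{\rm lo}$. So (5) yields

$$\sum_e\|\Psi_e^{\rm lo}\|^2\le4\vartheta\|w\|^2.$$

Next put $r=(\sqrt h-\sqrt\vartheta)_+$. For an edge with endpoints $u,u'$,

$$|b_e^Th^{\rm hi}|\le2\sqrt{h(u)+h(u')}\,|b_e^Tr|.$$

Cauchy–Schwarz and the inequality $4(\sqrt a-\sqrt{a'})^2\le(a-a')\ln(a/a')$ give

$$\Big(\sum_ew_e|b_e^Th^{\rm hi}|\Big)^2\le4r^TLr\le h^TL\ln_+(h/\vartheta).$$

By (5),

$$\sum_{e,f}w_ew_f|\langle\Psi_e^{\rm hi},\Psi_f^{\rm hi}\rangle|\le24\ln D\,\|w\|^2.$$

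Since $\|\Psi_e^{\rm hi}\|\le\|\Psi_e\|\le1$, the inner product in this sum differs from $\Pi_{ef}$ by at most $\|\Psi_e^{\rm lo}\|+\|\Psi_f^{\rm lo}\|$. Over the $J$-links, these differences contribute at most $2D^3\sum_ew_e\|\Psi_e^{\rm lo}\|\le4\|w\|^2$. This proves the claim.

For arbitrary $w\ge0$, the $J$-links on which $w_e$ and $w_f$ differ by a factor of at least $D$ contribute at most $2\|w\|^2$. Every other link lies within one of the sets $\{e:D^i\le w_e<D^{i+2}\}$, $i\in\mathbb Z$. Each index belongs to at most two of these sets. Applying the claim to each of them, after rescaling, proves (4). □

## 3 Multiple parameters

In this section $\Pi$ is any symmetric matrix on a finite set $E$ with $\|\Pi\|\le1$ that satisfies (4). We call the elements of $E$ points. Subtracting the scales below $j$ shows that $\|\Pi_{\ge j}\|\le Cj^2$.

For $S\subset E$ with $|S|=k$, put

$$t_S(e,f)=\sum\Pi_{e_1e_2}\Pi_{e_2e_3}\cdots\Pi_{e_{k-1}e_k},$$

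where the sum runs over all orderings of $S$ with $e_1=e$ and $e_k=f$. Our aim is a bound on $\sum_S|t_S|^q$ that is only exponential in $k$.

We divide the links within $S$ into two classes. The first can be estimated by absolute values. The second requires cancellation, but its endpoints lie in small sets that can be described cheaply. Put $\lambda_j=2^{-j/16}$.

### 3.1 Containers

A *mark* consists of a point of $E$, a *level* $j\ge1$, a *scale* $J\ge j$, and one of $2j+2$ types.

**Lemma 3.1.** *There is a rule, depending only on $\Pi$, that assigns a set $T_j\subset E$ to each finite set of marks of level $j$ and has the following property. For every $S$ with $|S|=k$, one can choose marks and sets $K_j\subset S$, with $K_0=\emptyset$, such that:*

*(a) $K_j\subset T_j$ and $|T_j|\le Ck/\lambda_j$ for $j\ge1$.*

*(b) The point of each mark of scale $J$ lies in $S$ or is $J$-linked to $S$. The scales of all marks sum to at most $Ck$.*

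*(c) If $x$ is supported on $S\setminus K_j$, $y$ is supported on $S\setminus K_{j'}$, and $i\ge\max(j,j',1)$, then*

$$|\langle y,\Pi_{\ge i}x\rangle|\le Ci^2\sqrt{\lambda_j\lambda_{j'}}\,\|x\|\|y\|.$$

*(d) $\langle\mathbf 1_S,|\Pi_J|\mathbf 1_{S\setminus K_J}\rangle\le CJ\sqrt{\lambda_J}\,k$ for all $J\ge1$.*

*Proof. Step 1: splitting each scale.* By (4), the adjacency matrix $H$ of the $J$-links has norm at most $\sigma=CJ2^J$. The positive vector $h=\sum_{l\ge0}(H/2\sigma)^l\mathbf 1$ satisfies $Hh\le2\sigma h$.

Write $\Pi_J=U_J+V_J$, where $V_J$ retains the entries $(f,g)$ with $h(g)\ge2^{J/2}h(f)$. A row of $V_J$ has at most $CJ2^{J/2}$ nonzero entries, and a column of $U_J$ has at most $CJ2^{3J/2}$. Let $D_J$ be the vertical stack of $U_J$, $|U_J|$ and $V_J^T$. It does not depend on $S$, and its columns have squared norm at most $CJ\lambda_J^8$.

Let $Z_J$ be the set of columns of $V_J$ with more than $2^J$ nonzero entries in the rows $S$. Counting entries and applying the Schur test give

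$$|Z_J|\le CJ\lambda_J^8k,\qquad \|\chi_S|V_J|\chi_{E\setminus Z_J}\|\le C\sqrt J\lambda_J^4. \tag{6}$$

*Step 2: the sets $K_j$.* Fix $j\ge1$ and put $Z=\bigcup_{J\ge j}Z_J$. On vectors supported in $E\setminus Z$, define

$$\mathcal Dx=(\lambda_J^{-1}D_Jx)_{J\ge j},\qquad Q=(I+\mathcal D^T\mathcal D)^{-1}\mathcal D^T,\qquad R=Q\mathcal D.$$

Then $\|Q\|\le1$ and $0\preceq R\preceq I$.

Start with $X_0=S\setminus Z$. For $a=1,\dots,\lceil j/16\rceil$, let $x_a$ maximize $\langle x,Rx\rangle-2^{-a}\|x\|^2$ over $[-1,1]^{X_{a-1}}$. Put $X_a=\{e\in X_{a-1}:|x_a(e)|<1\}$. The second- and first-order optimality conditions give

$$\|\chi_{X_a}R\chi_{X_a}\|\le2^{-a},\qquad |Rx_a|\ge2^{-a}\ \text{ on }X_{a-1}\setminus X_a. \tag{7}$$

The first inequality for $a-1$, which is trivial when $a=1$, gives

$$\|Rx_a\|^2\le\langle x_a,Rx_a\rangle\le2^{1-a}k. \tag{8}$$

Set $K_j=S\setminus X_{\lceil j/16\rceil}$.

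*Step 3: the sets $T_j$.* For each $a$ and $J\ge j$, form a random vector $\tilde x_{a,J}$ with independent entries. Its entry at $e$ equals $\lambda_J^{-2}\operatorname{sign}x_a(e)$ with probability $\lambda_J^2|x_a(e)|$, and is zero otherwise. Its mean is $x_a$. Put

$$u_a=Q(\lambda_J^{-1}D_J\tilde x_{a,J})_{J\ge j}.$$

The column bound for $D_J$ gives $\mathbb E\|u_a-Rx_a\|^2\le Ck\sum_{J\ge j}J\lambda_J^4$. By Markov's inequality, some realization satisfies both

$$\sum_a\|u_a-Rx_a\|^2\le Cj^2\lambda_j^4k,\qquad \sum_{a,J}J\,|\operatorname{supp}\tilde x_{a,J}|\le Cj^2\lambda_j^2k. \tag{9}$$

By (8) and (9), the set $\bigcup_a\{|u_a|\ge2^{-a-1}\}$ has at most $Ck/\lambda_j$ points. By (7) and (9), it misses at most $Cj^2\lambda_j^2k$ points of $K_j\setminus Z$. Let $T_j$ be its union with $Z$ and the missed points.

As marks of level $j$, record:

- the points of each $Z_J$, $J\ge j$, with scale $J$;
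- the support points of each $\tilde x_{a,J}$, with scale $J$ and a type specifying $a$ and the sign;
- the missed points, with scale $j$.

These marks determine $Z$, $Q$, the $u_a$, and hence $T_j$. Summing the above bounds over $j$ proves (a) and (b).

*Step 4: the estimates.* Let $x$ be supported on $S\setminus K_j$, and write $x=w+z$ with $w=Rx$. Then $z$ vanishes on $Z$, $\|z\|\le\|x\|$, and $\mathcal Dz=Q^Tx$. Together with (7), this gives

$$\|w\|\le\sqrt{\lambda_j}\|x\|,\qquad \|D_Jz\|\le\lambda_J\|x\|\quad(J\ge j).$$

For $j=0$, take $w=x$ and $z=0$. By (6), every $y$ supported on $S$ satisfies

$$|\langle y,\Pi_Jz\rangle|+|\langle y,|\Pi_J|z\rangle|\le C\lambda_J\|x\|\|y\|\qquad(J\ge j). \tag{10}$$

With $j=J$, $x=\mathbf 1_{S\setminus K_J}$ and $y=\mathbf 1_S$, this and (4) prove (d).

For (c), decompose $y=w'+z'$ at level $j'$. With $\Gamma=\Pi_{\ge i}$,

$$\langle y,\Gamma x\rangle=\langle w',\Gamma w\rangle+\langle y,\Gamma z\rangle+\langle z',\Gamma x\rangle-\langle z',\Gamma z\rangle.$$

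The first term has the required bound. By (10) and symmetry, the next two are at most $C\lambda_i\|x\|\|y\|$ in modulus. So is the last, because

$$|\langle z',\Pi_Jz\rangle|\le\|z'\|\|U_Jz\|+\|V_J^Tz'\|\|z\|.$$

Finally, $\lambda_i\le\sqrt{\lambda_j\lambda_{j'}}$. □

### 3.2 A bound for a fixed set

Fix $S$ and the objects of Lemma 3.1. For each $J$ separately, begin with all points of $S$ uncovered. While some point of $S$ has at least $2^{J/2}$ $J$-links to uncovered points, declare it a *hub* of scale $J$ and cover those points. There are at most $2^{-J/2}k$ hubs of scale $J$. Hubs of different scales are regarded as different.

A $J$-link within $S$ is *free* if both ends lie in $K_J$ and at least one is covered at scale $J$. Otherwise it is *direct*. Assign to each free link a hub of its scale that covered one of its ends. Both ends are then within two $J$-links of that hub.

The $J$-links between uncovered points form a matrix $\Pi_J^\circ$ with absolute row sums at most $2^{1-J/2}$. With Lemma 3.1(d), this gives

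$$\sum_J\lambda_J^{-1/4}\sum_{\text{direct }J\text{-links }(e,f)}|\Pi_{ef}|\le Ck. \tag{11}$$

For $e\in K_J$, let $\ell_J(e)\ge1$ be the least $\ell$ with $e\in K_\ell\cap K_{\ell+1}\cap\dots\cap K_J$. We call $\ell_J(e)$ the *index* of the end $e$ of a free $J$-link.

Take an ordering that contributes a nonzero term to $t_S(e,f)$, and cut it at its free links. This gives a *system* $\mathcal S$: a partition of $S$ into directed *segments* whose links are direct. Segments may be single points. For each system, fix an ordering that produces it and maximizes

$$W=\prod_{\text{ends of its free links}}\lambda_\ell^{1/2},$$

where $\ell$ is the index of the end. Using this ordering, define

$$\omega(\mathcal S)=\prod_{\text{direct links}}J^{-3}|\Pi_{e'f'}|\prod_{\text{ends of free links}}\frac{\lambda_\ell^{1/2}}{\ell}. \tag{12}$$

Here $J$ is the scale of the direct link $(e',f')$.

**Lemma 3.2.** *For $1<q<2$, we have $|t_S(e,f)|^q\le C_q^k\sum_{\mathcal S}\omega(\mathcal S)$.*

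*Proof.* Put $\gamma=(1+1/q)/2<1$. For $\zeta\in\mathbb C$, let $d_J$ be the diagonal matrix on $S$ with entry $\lambda_{\ell_J(e')}^{-\zeta/2}$ at $e'\in K_J$ and zero elsewhere. Put $d_0=0$. The matrix of weighted free links is

$$F_\zeta=\sum_Jd_J(\Pi_J-\Pi_J^\circ)d_J.$$

We claim that $\|F_\zeta\|\le C_q$ for $\operatorname{Re}\zeta=\gamma$.

The terms with $\Pi_J^\circ$ have total norm at most $\sum_J\lambda_J^{-1}2^{1-J/2}\le C$. For the others, put $\Delta_j=d_j-d_{j-1}$. Then

$$\sum_Jd_J\Pi_Jd_J=\sum_{j,j'\ge1}\Delta_{j'}\Pi_{\ge\max(j,j')}\Delta_j.$$

The matrix $\Delta_j$ vanishes on $K_j\cap K_{j-1}$ and has norm at most $\lambda_j^{-\gamma/2}$. Each vector in its range therefore splits into a part supported on $S\setminus K_j$ and a part supported on $S\setminus K_{j-1}$. Lemma 3.1(c) bounds the norm of the sum by

$$C\sum_{j,j'}\max(j,j')^2(\lambda_j\lambda_{j'})^{(1-\gamma)/2}\le C_q.$$

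This proves the claim.

Write $t_S(e,f)=\sum_{\mathcal S}a_{\mathcal S}b_{\mathcal S}(0)$. Here $a_{\mathcal S}$ is the product of the entries on the direct links. The function $b_{\mathcal S}(\zeta)$ sums, over all orders of the inner segments, the product of the entries of $F_\zeta$ joining consecutive segments. For a single segment, $b_{\mathcal S}=1$.

Suppose there are $r+1\ge2$ segments. Then $b_{\mathcal S}(\zeta)$ is the coefficient of $s_1\cdots s_{r-1}$ in one entry of $F_\zeta(YF_\zeta)^{r-1}$, where

$$Y=\sum_{i=1}^{r-1}s_i\,\delta_{\mathrm{start}(i)}\delta_{\mathrm{end}(i)}^T$$

and $i$ runs over the inner segments. For $|s_i|=1$ we have $\|Y\|\le1$. Cauchy's estimate gives $|b_{\mathcal S}(\zeta)|\le C_q^k$ on the line $\operatorname{Re}\zeta=\gamma$.

By maximality of $W$, the function $W^\zeta b_{\mathcal S}(\zeta)$ is a finite linear combination of exponentials $\tau^\zeta$ with $\tau\ge1$. It is bounded for $\operatorname{Re}\zeta\le\gamma$. The maximum principle in this half-plane gives

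$$|b_{\mathcal S}(0)|\le C_q^kW^\gamma.$$

Put $\Omega_{\mathcal S}=\prod_{\text{direct links}}\lambda_J^{-1/4}$. A system is determined by its set of directed links. So (11) and $1+u\le e^u$ give $\sum_{\mathcal S}|a_{\mathcal S}|\Omega_{\mathcal S}\le e^{Ck}$. By Hölder's inequality,

$$|t_S(e,f)|^q\le C_q^k\sum_{\mathcal S}|a_{\mathcal S}|\,\Omega_{\mathcal S}^{1-q}\,W^{(q+1)/2}.$$

The bound $\lambda_j^{(q-1)/4}\le C_qj^{-3}$ now yields (12). □

### 3.3 Summation over all sets

**Theorem 3.3.** *For $1<q<2$ and $k\ge1$, the matrix with entries $\sum_{|S|=k}|t_S(e,f)|^q$ has norm at most $C_q^k$.*

*Proof.* This matrix is symmetric and nonnegative. By Lemma 3.2, it suffices to show that every unit vector $\xi\ge0$ satisfies

$$\sum_{S,e,f,\mathcal S}\xi(e)\xi(f)\,\omega(\mathcal S)\le C^k. \tag{13}$$

We bound each term by the weight of a forest, and then sum over forests.

*Step 1: a substochastic kernel.* Let $H_J(e',f')=1$ if at most four $J$-links join $e'$ to $f'$, and let it be zero otherwise. Its row sums are at most $2\cdot2^{8J}$. By (4), the symmetric matrix

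$$M=\sum_J\big(J^{-3}|\Pi_J|+2^{-10J}H_J\big)$$

has bounded norm. As in Lemma 3.1, there are $h>0$ and an absolute constant $C_1$ with $Mh\le C_1h$. The kernel $P(e',f')=M(e',f')h(f')/(C_1h(e'))$ has row sums at most one, and

$$M(e',f')=C_1\sqrt{P(e',f')P(f',e')}. \tag{14}$$

It does not depend on $S$.

Define $\rho_j=\lambda_jj^{-2}\mathbf 1_{T_j}$ and $\rho_\infty=\xi^2$. By Lemma 3.1(a),

$$\sum_{e'}\rho_j(e')\le Ck/j^2\qquad(j<\infty). \tag{15}$$

*Step 2: grouping segments into ears.* Fix a term of (13), and arrange its segments from left to right in the chosen ordering. Call the free links between them *gaps*. Regard the two outer ends as gaps of scale $\infty$.

Attach each mark to a point of $S$ as allowed by Lemma 3.1(b). The *level* of a segment is the largest level of a mark attached to it, or zero if there is none.

Take an unused segment of largest level $i$. Start a new *ear* with it and extend the ear to the right. If the gap at the current end has scale $J$, apply the first rule that fits.

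1. If $J>i$, stop and call the current end an *anchor*.
2. If the hub of this gap is also the hub of a gap adjacent to a segment of an earlier ear, join the current end to the corresponding end of that segment, and stop.
3. Otherwise, go to the rightmost gap with this hub. Join the current end to the segment following that gap, append this segment, and continue.

Extend to the left in the same way. A segment appended by rule 3 is unused, since otherwise rule 2 would have applied. Repeat until every segment belongs to an ear.

Call the joins made by rules 2 and 3 *junctions*. The ends of a junction of scale $J$ are within four $J$-links of each other, so $1\le2^{10J}M(e',f')$.

Rule 3 uses each hub at most once in each direction in one ear, and never in a later ear. Rule 2 is used at most twice per ear, with $J\le i$. Each ear with $i\ge1$ starts from its own mark of level $i$. Thus the bound on the number of hubs and Lemma 3.1(b) give

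$$\sum_{\text{junctions}}J+\sum_{\text{ears}}i\le Ck. \tag{16}$$

Consider an anchor $e'$ with index $\ell$ at a gap of finite scale $J$. Give it the level $j=\max(\ell,i+1)$. Since $\ell\le j\le J$, we have $e'\in K_j\subset T_j$. Its factor in (12) therefore satisfies

$$\lambda_\ell^{1/2}/\ell\le2^{Ci}\sqrt{\rho_j(e')}.$$

An outer anchor receives level $\infty$ and has the factor $\xi(e')=\sqrt{\rho_\infty(e')}$.

Discard the factors of all other free ends, which are at most one. By (16), the term of (13) is at most $C^k$ times a product over ears. An ear, viewed as a walk $e_0,\dots,e_l$, contributes

$$\sqrt{\rho(e_0)\rho'(e_l)}\prod_{t=1}^lM(e_{t-1},e_t). \tag{17}$$

At an anchor of level $j$, the function $\rho$ or $\rho'$ is $\rho_j$. At an end lying on an earlier ear, it is $1$.

*Step 3: orienting the ears.* By (14), expression (17) is at most

$$C_1^l\max\Big\{\rho(e_0)\prod_tP(e_{t-1},e_t),\ \rho'(e_l)\prod_tP(e_t,e_{t-1})\Big\}.$$

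Orient the ear in the direction attaining the maximum. If it now ends on an earlier ear, delete its last step; this only increases the weight. If it starts at an anchor, make that anchor the root of a new tree, whose level is that of the anchor. Otherwise it extends an existing tree.

We obtain a rooted forest on $S$. Each ear started at level $i$ belongs to a tree of level greater than $i$. This is clear if it starts at an anchor. In the other case it follows by induction, since earlier ears were started at levels at least $i$. Consequently,

$$\text{every mark has a smaller level than the tree to which it is attached.} \tag{18}$$

Add each mark as a leaf, with weight $4^{-J}J^{-4}$ for scale $J$. By Lemma 3.1(b), inserting these weights costs at most $C^k$. The total weight of all marks that could be attached to a given point is at most $C\sum_J(1+4^J)J^2\,4^{-J}J^{-4}\le C$.

Label each remaining forest edge as a junction, a forward direct link or a backward direct link. Define the weight of the forest as the product of $\rho_j$ at its roots, $P$ along these edges, and the mark weights. Each term of (13) is at most $C^k$ times the weight of its forest. The forest determines $S$ and $\mathcal S$, so it arises from at most $k^2$ terms.

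*Step 4: summing over forests.* The function $\rho_j$ can be read off from the marks of level $j$ in the forest. We may therefore sum over all labeled forests with at most $Ck$ nodes that satisfy (18), allowing repeated points and setting $\rho_j=0$ whenever (15) fails.

Suppose there are $n_j$ trees of level $j$. The trees of each forest from Step 3 are distinct. We may thus order the trees within each level and divide by $\prod_jn_j!$. There are at most $C^k$ ordered shapes, including the edge labels and the choice of which leaves are marks.

For a fixed shape, sum over the points and marks one tree at a time, beginning with the lowest level. By (18), a tree of level $j$ does not affect $\rho_{j'}$ for any $j'\ge j$. Summing from its leaves to its root gives at most $C$ for each mark, $1$ for each other nonroot node, and $Ck/j^2$ for the root. A root of level $\infty$ gives $1$. The total is at most

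$$C^k\sum_{(n_j)}\frac1{n_\infty!}\prod_{j<\infty}\frac{(Ck/j^2)^{n_j}}{n_j!}\le C^k\exp\Big(1+Ck\sum_jj^{-2}\Big).$$

This proves (13). □

Splitting edges extends the theorem to repeated indices.

**Corollary 3.4.** *Let $\Pi$ be as in Lemma 2.1, and let $g,g'\in\mathbb R^E$. For a diagonal matrix $Y=\operatorname{diag}(y_e)$ of indeterminates, write*

$$\langle g',Y(\Pi Y)^{k-1}g\rangle=\sum_{|\nu|=k}\tau_\nu y^\nu.$$

*Then $\sum_\nu|\tau_\nu|^q\le C_q^k\|g\|_{2q}^q\|g'\|_{2q}^q$ for $1<q<2$.*

*Proof.* The coefficient of the squarefree monomial with support $S$ is $\sum_{e,f\in S}g(e)t_S(e,f)g'(f)$. For these coefficients, the bound follows from Hölder's inequality and Theorem 3.3.

Now choose independent integers $r_e\ge1$ with $\mathbb P(r_e=i)=2^{-i}$. Replace row $e$ of $B$, and the entries $g(e)$ and $g'(e)$, by $r_e$ copies scaled by $r_e^{-1/2}$. This preserves $B^TB$ and does not increase the $\ell^{2q}$ norms. In the polynomial, it replaces $y_e$ by the mean of $r_e$ new variables.

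With probability $2^{-k}$, we have $r_e=\nu_e$ throughout the support of $\nu$. In that event, the product of all the corresponding new variables has coefficient $\tau_\nu\prod_e\nu_e!/\nu_e^{\nu_e}$. Its modulus is at least $e^{-k}|\tau_\nu|$. Apply the squarefree bound to the enlarged matrix and take expectations. □

## 4 Low-rank approximation of the solution

Let $\pi=\pi_1\otimes\dots\otimes\pi_p$ be any product probability measure on $[-1,1]^p$, and put

$$\|x\|_\pi^2=\int x(\alpha)^TA_0x(\alpha)\,d\pi(\alpha).$$

Uniform measures on finite sample sets give the normalized Euclidean norm of the solution tensor, weighted by $A_0$ in the first mode.

Let $\varphi_\nu$ be the products of the orthonormal polynomials of the $\pi_\mu$. An *$N$-term expansion* is a sum of at most $N$ terms $v_\nu\varphi_\nu$ with constant coefficients $v_\nu$. It has tensor rank at most $N$.

Since $A(\alpha)+A(-\alpha)=2A_0$, assumption (A2) gives

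$$\|I-A_0^{-1}A(\alpha)\|_{A_0}\le1-\kappa^{-1},\qquad \tfrac12\|b\|_{A_0^{-1}}\le\|x(\alpha)\|_{A_0}\le\kappa\|b\|_{A_0^{-1}}. \tag{19}$$

### 4.1 Rank bounds

**Theorem 4.1.** *Assume (A1)–(A3), and let $0<\eta\le1$. There is $s=s(\kappa,\eta)$ such that the following holds for every product probability measure $\pi$ and every $0<\varepsilon\le1/2$.*

*(a) Some $N$-term expansion $\tilde x$ satisfies*

$$\|x-\tilde x\|_\pi\le\varepsilon\|b\|_{A_0^{-1}},\qquad N\le(mp)^{1+\eta}\varepsilon^{-s\ln\ln(m+15)}.$$

*(b) For every $v\in\mathbb R^n$, some scalar $N$-term expansion $\tilde y$ satisfies*

$$\|v^Tx-\tilde y\|_{L^2(\pi)}\le\varepsilon\|v\|_{A_0^{-1}}\|b\|_{A_0^{-1}},\qquad N\le\varepsilon^{-s\ln\ln(m+15)}.$$

*Proof.* Normalize $b$ and $v$ to have unit $A_0^{-1}$-norm, and put

$$q=1+\frac{\eta}{2\ln(m+2)}.$$

Then $(2m)^{q-1}\le C$ and $1/(2-q)\le1+\eta$. Below, $C_\kappa$ depends only on $\kappa$.

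*Step 1: Taylor coefficients at any base point.* Fix $\alpha$ and put $L=\kappa A(\alpha)$ and $g=Bx(\alpha)$. Then $\|g\|\le\kappa$. The part of degree $k\ge1$ of $x(\alpha+\Delta)=\sum_\nu t_\nu(\alpha)\Delta^\nu$ is

$$(-\kappa)^kL^{-1}B^TY(\Pi Y)^{k-1}g,\qquad y_e=\pm\Delta_\mu\quad(e\in E_\mu).$$

Each monomial in $\Delta$ collects at most $(2m)^k$ monomials in $y$. By (3), Corollary 3.4 applies. Taking $g'=BL^{-1}v$, which has norm at most one, gives the first of the bounds

$$\sum_{|\nu|=k}|v^Tt_\nu(\alpha)|^q\le(C_\kappa C_q)^k,\qquad \sum_{|\nu|=k}\|t_\nu(\alpha)\|_{A_0}^q\le\sqrt{mp}\,(C_\kappa C_q)^k. \tag{20}$$

For the second, note that $\|L^{-1}B^Tu\|_{A_0}\le\|u\|$. Take for $g'$ a vector of independent random signs, so that $\|g'\|_{2q}^q\le\sqrt{2mp}$. Khintchine's inequality, $\|u\|^q\le C\,\mathbb E|\langle g',u\rangle|^q$, then gives the bound.

*Step 2: degree truncation.* Write $x=\sum_\nu x_\nu\varphi_\nu$. By (19), the Neumann series at $A_0$ approximates $x$ within $\varepsilon/3$ by a polynomial of degree $K_0\le C_\kappa\ln(1/\varepsilon)$. The terms with $|\nu|>K_0$ therefore have norm at most $\varepsilon/3$ in total.

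For $S\subset\{1,\dots,p\}$, put $x_S=\sum_{\operatorname{supp}\nu=S}x_\nu\varphi_\nu$. It remains to select among the sets with $1\le|S|\le K_0$.

*Step 3: mixed differences.* We use an energy estimate of the type found in [4, 7]. Let $\alpha,\alpha'$ be independent with law $\pi$, and put $\Delta=\alpha'-\alpha$. Let $\Delta_T$ agree with $\Delta$ on $T$ and vanish elsewhere. Define

$$u_S(z)=\sum_{T\subset S}(-1)^{|S\setminus T|}x(\alpha+z\Delta_T).$$

Checking on each $\varphi_\nu$ shows that $x_S(\alpha')=\mathbb E_\alpha u_S(1)$.

Let $\mathcal O\subset\mathbb C$ consist of the points at distance less than $1/(4\kappa)$ from $[0,1]$. For $z\in\mathcal O$, the Hermitian part of $A(\alpha+z\Delta_T)$ is at least $A_0/(2\kappa)$. For $S\ne\emptyset$, equation (1) gives

$$A(\alpha+z\Delta_S)u_S=-z\sum_{\mu\in S}\Delta_\mu A_\mu u_{S\setminus\{\mu\}}.$$

By (3),

$$\|u_S\|_{A_0}^2\le(5\kappa)^2\sum_{\mu\in S}\|\chi_{E_\mu}Bu_{S\setminus\{\mu\}}\|^2.$$

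Summing over $S$ and using (3) again, we obtain by induction

$$\sum_{|S|=k}\|u_S(z)\|_{A_0}^2\le\kappa^2(5\kappa)^{2k}\qquad(z\in\mathcal O). \tag{21}$$

*Step 4: analytic continuation.* Let $\psi$ map the unit disc conformally onto $\mathcal O$, with $\psi(0)=0$ and $\psi(r)=1$ for some $r=r(\kappa)\in(0,1)$. Truncate the Taylor series of $u_S\circ\psi$ at degree $K$ and evaluate it at $r$. This gives

$$u_S(1)=\sum_{\substack{\operatorname{supp}\nu=S\\|\nu|\le K}}c_{|\nu|}t_\nu(\alpha)\Delta^\nu+R_S,\qquad |c_l|\le\frac{(5/4)^l}{1-r}.$$

Apply Cauchy's estimate and (21) to the whole vector $(u_S)_{1\le|S|\le K_0}$. For a suitable $K\le C_\kappa\ln(1/\varepsilon)$, we get $\sum_S\|R_S\|_{A_0}^2\le(\varepsilon/3)^2$, uniformly in $\alpha$ and $\alpha'$.

It follows that $\|x_S\|_\pi\le\beta_S+r_S$, where $\sum_Sr_S^2\le(\varepsilon/3)^2$ and

$$\beta_S=C_\kappa^K\,\mathbb E_\alpha\sum_{\substack{\operatorname{supp}\nu=S\\|\nu|\le K}}\|t_\nu(\alpha)\|_{A_0}.$$

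The inner sum has at most $2^K$ terms. Jensen's inequality and (20) give

$$\sum_S\beta_S^q\le\Theta:=\sqrt{mp}\,(C_\kappa C_q)^K.$$

*Step 5: selection.* Keep the $N_1$ sets with largest $\beta_S$. By Stechkin's inequality, the other $\beta_S$ have $\ell^2$ norm at most $\Theta^{1/q}N_1^{1/2-1/q}$. This is at most $\varepsilon/3$ for

$$N_1=\Big\lceil\big(\Theta(3/\varepsilon)^q\big)^{2/(2-q)}\Big\rceil.$$

Let $\tilde x$ consist of the constant term and the terms of degree at most $K_0$ whose support was kept. Its error is at most $\varepsilon$, and it has at most $1+2^{K_0}N_1$ terms. Since $C_q\le(C\ln(m+2)/\eta)^C$, this proves (a).

Using the first bound of (20) removes the factor $\sqrt{mp}$ from $\Theta$ and proves (b). □

**Remark 4.2.** The power of $p$ in (a) cannot be less than one. Take $A(\alpha)=I+\frac12\operatorname{diag}(\alpha)$ and $b=p^{-1/2}\mathbf 1$, with $\pi$ uniform on $\{\pm1\}^p$. Then $x(\alpha)=p^{-1/2}(\frac43\mathbf 1-\frac23\alpha)$. The first matricization has $p$ singular values of size at least $\frac23p^{-1/2}$, so error $1/3$ requires rank at least $3p/4$.

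### 4.2 A truncated Richardson method

Let $\mathcal T_N$ retain the $N$ terms of an expansion whose coefficients have the largest $A_0$-norms. We use it as the truncation in the Richardson method of [12]:

$$x^{(0)}=0,\qquad x^{(l+1)}=\mathcal T_N\Big(x^{(l)}+A_0^{-1}\big(b-A(\alpha)x^{(l)}\big)\Big). \tag{22}$$

Given the three-term recurrences of the $\pi_\mu$, one step produces at most $(2p+1)N+1$ terms before truncation. Each requires one solve with $A_0$. As in the analysis of hard thresholding in [10], keeping a constant multiple of the necessary number of terms preserves contraction.

**Corollary 4.3.** *Assume (A1)–(A3), and let $N_0$ be the bound in Theorem 4.1(a). If $N\ge(1+4\kappa^2)N_0$, then*

$$\|x-x^{(l)}\|_\pi\le\Big(2\kappa\big(1-\tfrac1{2\kappa}\big)^l+7\kappa\varepsilon\Big)\|b\|_{A_0^{-1}}.$$

*For fixed $\kappa$ and $m$, iteration (22) thus reaches any relative accuracy $\varepsilon$ deterministically, with a number of arithmetic operations polynomial in $n$, $p$ and $1/\varepsilon$.*

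*Proof.* Normalize $b$, and take $\tilde x$ from Theorem 4.1. For a finite expansion $y$, let $\tau$ be the largest norm of a coefficient discarded by $\mathcal T_N$. If $\tau>0$, at least $N-N_0$ retained terms lie outside the support of $\tilde x$. Hence $\tau^2(N-N_0)\le\|y-\tilde x\|_\pi^2$.

Truncation increases the coefficientwise error only on the support of $\tilde x$, and there by at most $\tau$. Therefore

$$\|\mathcal T_Ny-\tilde x\|_\pi\le\|y-\tilde x\|_\pi+\tau\sqrt{N_0}\le\big(1+\tfrac1{2\kappa}\big)\|y-\tilde x\|_\pi.$$

With (19), this gives

$$\|x^{(l+1)}-\tilde x\|_\pi\le\big(1-\tfrac1{2\kappa}\big)\|x^{(l)}-\tilde x\|_\pi+3\varepsilon.$$

Summing the recursion proves the estimate. □

### 4.3 Failure without diagonal dominance

The following example adapts the iterated Hadamard products of the Forrelation problem [1].

**Proposition 4.4.** *There is $c>0$ such that, for every even $k\ge2$ and every power of two $M$, some symmetric system (1) has these properties. It has $n=p=kM$ and $\|b\|_{A_0^{-1}}^2\le2$, and satisfies (A2) and (A3) with $\kappa=2$ and $m=1$. For the uniform measure on $\{\pm1\}^p$, every $\tilde x$ with $\|x-\tilde x\|_\pi\le c^k$ has tensor rank at least $c^kM^{k/2}$.*

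For $M=2^k$, both $p$ and the inverse accuracy are $2^{O(k)}$, whereas the rank is at least $2^{k^2/2-O(k)}$.

*Proof.* Divide the coordinates into $k$ layers of size $M$. Let $H$ be a symmetric orthogonal matrix with entries $\pm M^{-1/2}$. Let $G$ be block tridiagonal with diagonal blocks $I$ and off-diagonal blocks $H/4$. Then $\frac12I\preceq G\preceq\frac32I$.

Let $g$ be the constant unit vector on the first layer. For $|\theta|\le1/3$, the system

$$A(\alpha)=G^{-1}+\theta\operatorname{diag}(\alpha),\qquad b=G^{-1}g$$

satisfies the stated assumptions.

Let $Y_i$ be the diagonal matrix of the parameters in layer $i$. Regard $y(\alpha)=Y_kHY_{k-1}\cdots HY_1g$ as a vector on the last layer. It has norm one on $\{\pm1\}^p$. The function

$$\phi(\theta)=\mathbb E\,y^TG^{-1}x$$

is holomorphic near the disc $|\theta|\le1/3$ and is bounded by $4$ on it. Reaching the last layer takes $k-1$ steps, so the Neumann series gives

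$$\phi(\theta)=4^{1-k}\theta^k+O(\theta^{k+1}).$$

By Cauchy's estimate, $\max_{|\theta|=1/6}|\phi|\ge24^{-k}$. The two-constants theorem in the two half-discs bounds this maximum by $C(\max_{[-1/3,1/3]}|\phi|)^{c_0}$ with an absolute $c_0>0$. We can therefore fix a real $\theta$ with $|\phi(\theta)|\ge c_1^k$.

Matricize $y$ with the parameters of the odd layers as row variables. In the orthonormal basis of monomials, its nonzero entries are

$$M^{-1/2}H_{i_1i_2}H_{i_2i_3}\cdots H_{i_{k-1}i_k},$$

with rows $(i_1,i_3,\dots,i_{k-1})$ and columns $(i_2,i_4,\dots,i_k)$. Summing successively over $i_k,i_{k-2},\dots,i_2$ shows that the rows are orthogonal. Hence this matrix has spectral norm $M^{-k/4}$.

If $\tilde x$ has tensor rank $R$, the same matricization of $G^{-1}\tilde x$ has nuclear norm at most $C\sqrt R\,\|\tilde x\|_\pi$. For error $\varepsilon\le1$, it follows that

$$c_1^k\le C\varepsilon+CM^{-k/4}\sqrt R.$$

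Choosing $c$ small enough proves the claim. □

## 5 Application to elliptic PDEs and random networks

Consider $-\nabla\cdot(a\nabla u)=f$ with homogeneous Dirichlet conditions in dimension $d$, where $a_0>0$ and

$$a=a_0+\sum_\mu\alpha_\mu\psi_\mu,\qquad \sum_\mu|\psi_\mu|\le(1-\kappa^{-1})a_0.$$

Discretize with linear finite elements on a simplicial mesh without obtuse dihedral angles. Each element matrix is then a network matrix, so (A1) and (A2) hold. If every $\psi_\mu$ is supported on at most $M$ elements, (A3) holds with $m=(d+1)^2M$.

Theorem 4.1 now applies with an exponent independent of the domain, of the grading and aspect ratios of the mesh, and of the contrast of $a_0$. The supports of the $\psi_\mu$ may overlap or be disconnected. On such meshes, the heat equation with $p$ discs in [12, Section 4] is covered with $\kappa=51$ after rescaling the parameters. Refining the discs affects the exponent only through $\ln\ln(m+15)$.

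As a second example, take any finite connected graph with positive conductances, and multiply them by independent random factors in $[1,\kappa]$. Grounding one vertex gives a system satisfying (A1)–(A3) with $m=4$. By Theorem 4.1(b), the effective resistance between any two vertices is approximated to relative mean-square accuracy $\varepsilon\le1/2$ by $\varepsilon^{-s}$ products of univariate polynomials. Here $s$ depends only on $\kappa$.

## 6 Conclusions

For affine families of network matrices with bounded relative condition number and boundedly many entries per parameter, the mean-square tensor rank is almost linear in the number of parameters and polynomial in the inverse accuracy. Neither decay of the parameters nor a geometric dimension tree is needed. Positive definiteness and good conditioning alone do not give a polynomial bound.

The exponent produced by the proof is large, and its best dependence on $\kappa$ is unknown. We also do not know whether the factor $\ln\ln(m+15)$ can be removed. The results concern mean-square errors and truncation of polynomial coefficients. They do not cover the maximum norm or the hierarchical truncation used in the experiments of [12].
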